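# The Detection Boundary for Functional Linear Models with Gaussian Curves and an Arbitrary Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors and for every error distribution, the sample size needed to detect a nonzero slope in the functional linear model. The curves are Gaussian and fully observed, their eigenvalues decay polynomially, and the slope lies in a Sobolev ball of the eigenbasis. A test may be tuned to the error law and the smoothness indices of the alternative, but it must keep its level under all error laws. We assume no density, moment or shape condition on the errors and no gap between eigenvalues. The answer is an explicit functional of the Fisher information of the Gaussian-smoothed error law, taken over all smoothing scales. We obtain it for both known and unknown covariance, and the two answers can differ polynomially even for very smooth slopes. For a fixed error law, the rate of the Gaussian sequence model is the detection boundary if and only if the Fisher information is finite.

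**Keywords:** Functional linear regression, detection boundary, smoothed Fisher information, multiplicative errors, functional principal components

## 1. INTRODUCTION

Suppose that we observe independent pairs $(Y_i,X_i)$ with

$$Y_i=\langle X_i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i$ is a centered random curve in $L_2[0,1]$ with covariance operator $\Gamma$, and $\varepsilon_i\sim F$ is independent of $X_i$. Any intercept is absorbed in $F$. The global testing problem is to decide whether $\theta=0$.

For Gaussian errors this problem is well understood. Let the eigenvalues of $\Gamma$ decay like $j^{-\gamma}$ and let $\theta$ have smoothness $\beta$. Under an eigenvalue gap condition and $\gamma<\beta-3/2$, Lei (2014) showed that the smallest detectable $\|\theta\|$ has order $n^{-2\beta/(4\beta+2\gamma+1)}$, with an additional iterated logarithm for unknown smoothness. Hilgert, Mas & Verzelen (2013) obtained parallel results in the prediction norm, with upper bounds that extend to errors having four moments. These are the rates of the Gaussian sequence model (Ingster, Sapatinas & Suslina (2012)), to which Gaussian functional regression is asymptotically equivalent (Meister (2011)).

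Lei closes by asking for a theory that covers other kinds of noise, such as multiplicative errors. For example, a response $e^{\langle X,\theta\rangle}U$ with $U$ uniform leads, after taking logarithms, to (1) with one-sided errors. The sequence model then gives the wrong rate. The underlying question is which features of $F$ determine the difficulty of detection.

We answer this question for all $F$, when the curves are Gaussian and the eigenvalues are of order $j^{-\gamma}$. Tests may use $F$, $\beta$ and $\gamma$, while the null hypothesis contains every error law. We give an explicit sample size $n^*(F,r)$ with the following properties, for all $\beta>0$ and $\gamma>1$.

**P1.** If $n/n^*(F,r_n)\to\infty$, then a test that does not know $\Gamma$ consistently separates the null from the smooth slopes with $\|\theta\|\ge r_n$.

**P2.** If $n/n^*(F,r_n)\to0$, then no test does asymptotically better than guessing.

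The error law enters only through the curve
$$J(u)=\mathrm{Var}\big(\mathbb E[Z\mid uZ+\varepsilon]\big),\qquad Z\sim N(0,1).$$
The formula is shortest when $\Gamma$ is known. With $q=2\beta+\gamma$, the critical sample size is then

$$n^\circ(F,r)=\sup_{r^{q/(2\beta)}\le\rho\le1}\ \min\left\{\frac{\rho^{-1/q}}{J(\rho)},\ \Big(\int_0^\rho J(u)^q\,u\,du\Big)^{-1/q}\right\}. \tag{2}$$

The variable $\rho$ is the standard deviation of the signal. The first term is attained by correlating the curves with a transformed response. The second is attained by searching for a slope whose residuals show the fine structure of $F$. The lower bound shows that nothing else helps.

When $\Gamma$ is unknown, both terms change. The first changes when the signal can lie beyond the $n$th principal component. The second changes because part of even the smoothest slope leaks onto high-order sample components and blurs the residuals. Either effect can cost a polynomial factor. Thus Lei's conclusion that estimating $\Gamma$ is harmless depends on the error law.

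The closest earlier results on non-Gaussian testing are the following. Lin, Zhao & Liu (2018) use the inverse regression variance, which is our $J$, as a signal-to-noise ratio in $p$-dimensional single index models. For $p\ll n$ they find the dense threshold $\sqrt p/n$, with a lower bound taken from the Gaussian linear submodel. Our lower bound holds for each $F$ separately, and shows that $J(\rho)$ alone does not determine the threshold. Reiß & Wahl (2019) find testing rates in a Poisson boundary model, which corresponds to one-sided errors.

In estimation, smoothed Fisher information was used for location by Gupta, Lee, Price & Valiant (2022), and Compton & Schramm (2026) obtain Hellinger modulus rates in linear regression with symmetric log-concave errors. Hidden lattice structure is the theme of Bruna, Regev, Song & Tang (2021). We know of no earlier version of the second term in (2), or of the corrections for unknown covariance.

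Section 2 describes the model and the two tests. Section 3 states the main theorems, Section 4 gives examples, and Section 5 discusses limitations. The Appendix contains all proofs.

## 2. PROBLEM FORMULATION AND METHODOLOGY

The curves are Gaussian, and $\Gamma$ has non-increasing eigenvalues $\kappa_j$ and an orthonormal eigenbasis $(\phi_j)$. Fix $\gamma>1$, $\beta>0$, $L>0$ and $0<c_1<c_2$. With $\theta_j=\langle\theta,\phi_j\rangle$, put
$$\mathcal G=\{\Gamma: c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma}\ \forall j\},\qquad \Theta_\Gamma(r)=\Big\{\theta:\sum_j j^{2\beta}\theta_j^2\le L^2,\ \|\theta\|\ge r\Big\}.$$
Ties among eigenvalues are immaterial, since $\sum_j j^{2\beta}\theta_j^2\asymp\|\Gamma^{-\beta/\gamma}\theta\|^2$ on $\mathcal G$.

Write $\|v\|_\Gamma^2=\langle v,\Gamma v\rangle$ and $\rho=\|\theta\|_\Gamma$. We choose the unit of $Y$ so that $c_2L^2\le1$, which gives $\rho\le1$. Let
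$$q=2\beta+\gamma,\qquad m_\rho=\rho^{-2/q}.$$
A smooth signal of size $\rho$ can be spread over about $m_\rho$ components. Splitting $\sum_j\theta_j^2$ at $j=m_\rho$ gives

$$\|\theta\|^2\lesssim m_\rho^\gamma\rho^2=\rho^{4\beta/q}. \tag{3}$$

### 2.1 The information curve

Let $g_u$ be the $N(0,u^2)$ density and let $f_u=F*g_u$. For $Y=uZ+\varepsilon$ we have $\mathbb E[Z\mid Y]=-u(f_u'/f_u)(Y)$, so
$$J(u)=u^2\int\frac{(f_u')^2}{f_u}=\sup_a\frac{(\mathbb E\,Za(Y))^2}{\mathbb E\,a(Y)^2}\in(0,1].$$
Convolution reduces Fisher information. Hence smoothing $F$ reduces $J$, and

$$J(cu)\ge c^2J(u),\qquad 0<c\le1. \tag{4}$$

The curve $J$ need not be monotone.

We allow $F$ to depend on $n$, subject only to the scale condition

$$J(1)\ge c_0>0. \tag{5}$$

This holds for every fixed $F$ and for every family with bounded variances. By (4) it gives $J(u)\ge c_0u^2$ on $(0,1]$. Implicit constants may depend on $(\beta,\gamma,L,c_0,c_1,c_2)$.

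### 2.2 Sample principal components

Constant factors in the sample size do not matter, so we describe the tests for $2n$ observations. The first half gives the empirical measure $\mathbb P_n$ of the responses and the sample covariance $\widehat\Gamma$, with eigenpairs $(\widehat\kappa_j,\widehat\phi_j)$. Sums and products over $i$ run over the second half. If $\Gamma$ is known, take $\widehat\Gamma=\Gamma$.

Let $Q_d$ be the projection onto the orthogonal complement of $\widehat\phi_1,\dots,\widehat\phi_{d-1}$. Let $p=\gamma$ if $\gamma>2\beta$, and $p=2\beta+1$ otherwise. Define
$$T(d)=d^{-\gamma}\|Q_d\theta\|^2,\qquad T_1(d)=d^{-\gamma}\sum_j\theta_j^2\min\{1,(j/d)^p\},\qquad T_2(d)=\rho^2\,\frac dn\Big(\frac{m_\rho}d\Big)^{2\gamma}.$$

**Lemma 2.1.** *Let $\Gamma\in\mathcal G$ and $0\ne\theta\in\Theta_\Gamma(0)$. There is an event $\mathcal E$ of probability at least $1-Ce^{-cn}$ on which, for all $d\le n/4$,*
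$$\widehat\kappa_d\asymp d^{-\gamma}\qquad\text{and}\qquad\Gamma\preceq C(\widehat\Gamma+d^{-\gamma}I).$$
*Moreover, $\mathbb E[T(d)1_{\mathcal E}]\lesssim T_1(d)+T_2(d)$ for these $d$.*

The term $T_1$ is the usual truncation bias. The term $T_2$ is the leakage caused by estimating the eigenfunctions, and it is absent when $\Gamma$ is known.

### 2.3 The score test

Let $k$ be the mixture of $g_1$ and the logistic density, with weight $n^{-4}$ on the latter. Let $\varrho$ range over a geometric grid of ratio $1+n^{-4}$ in $[n^{-q}/2,1]$. With $\tilde f=F*\varrho^{-1}k(\cdot/\varrho)$, put
$$a_\varrho=-\varrho\tilde f'/\tilde f,\qquad M_\varrho=\varrho a_\varrho'-\tfrac12a_\varrho^2,\qquad \widehat M_\varrho=\mathbb P_nM_\varrho-\log n\sqrt{\frac{\mathbb P_nM_\varrho^2}{n}}-\frac{\log^3n}{n}.$$
The function $M_\varrho$ is the score matching criterion of Hyvärinen (2005). Let $v_n(m)=\max\{\sqrt m,\sqrt n(m/n)^\gamma\}$, and let $A_n\to\infty$ slowly.

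1. Find the smallest $\varrho$ with $n\widehat M_\varrho\ge\max\{A_nv_n(m_\varrho)/4,\ \log^3n\}$. Accept if there is none.
2. Put $d=\lfloor\min(m_\varrho,n/4)\rfloor$, $W=(\widehat\Gamma+d^{-\gamma}I)^{-1}$ and $a_i=a_\varrho(Y_i)$. Accept if all $a_i$ vanish.
3. Reject if
$$\frac{\|\sum_ia_iX_i\|_W^2}{\sum_ia_i^2}-\frac1n\sum_i\|X_i\|_W^2\ge\sqrt{A_nd}.$$

For known $\Gamma$, use $v_n(m)=\sqrt m$ and $d=\lfloor m_\varrho\rfloor$. Only one statistic is computed, so the unknown signal size costs no multiplicity correction.

### 2.4 The search test

Consider each dyadic $u\in[n^{-q},1]$ with $nJ(u)\ge\log^2n$. Let $D$ be the largest power of two not exceeding $c_3nJ(u)$.

For $d=1,2,4,\dots,D/2$, equip $\mathrm{span}(\widehat\phi_j:d\le j<2d)$ with the norm $\|\cdot\|_{\widehat\Gamma}$. Take a minimal $(c_4ud/D)$-net of its ball of squared radius $u^2(D/d)^{p+2\gamma+1}$. Let $\mathcal V_u$ consist of the nonzero sums of one point from each net. The volume bound gives
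$$\log|\mathcal V_u|\lesssim\sum_dd\{1+\log(D/d)\}\lesssim D.$$

For $v\in\mathcal V_u$ put $w_i=\langle X_i,v\rangle$, and let $Y_i'$ be $Y_i$ plus independent $N(0,u^2/4)$ noise. For $\sigma,s,\delta$ on a geometric grid of ratio $1+un^{-2}$ in $[u/2,2]$, compute

$$E=\frac{\prod_i g_\sigma(w_i)\,f_\delta(Y_i'-sw_i/\sigma)\big/f_{\sqrt{s^2+\delta^2}}(Y_i')}{\sup_{\sigma'>0}\prod_ig_{\sigma'}(w_i)}. \tag{6}$$

Reject if $\log E\ge c_5nJ(u)$ for some $(u,v,\sigma,s,\delta)$. The constants $c_4,c_5$ are small, and $c_3$ is then chosen smaller still. Maximizing the null likelihood in (6) follows Wasserman, Ramdas & Balakrishnan (2020).

## 3. THEORETICAL PROPERTIES

### 3.1 The Detection Boundary Framework and Critical Sample Sizes

For a possibly randomized test $\psi$, define
$$\alpha_n(\psi)=\sup_{\Gamma\in\mathcal G}\ \sup_{F'}\ \mathbb E_{\Gamma,0,F'}\psi,\qquad \lambda_n(\psi;F,r)=\sup_{\Gamma\in\mathcal G}\ \sup_{\theta\in\Theta_\Gamma(r)}\mathbb E_{\Gamma,\theta,F}(1-\psi),$$
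where $F'$ ranges over all distributions. A test must therefore find dependence between $X$ and $Y$. It cannot reject merely because the marginal law of $Y$ differs from $F$.

Let $R_n(F,r)=\inf_\psi\{\alpha_n(\psi)+\lambda_n(\psi;F,r)\}$. Let $R_n^\Gamma(F,r)$ be the same quantity with $\mathcal G$ replaced by one known $\Gamma\in\mathcal G$.

**Definition 3.1 (Critical Sample Size).** For $0<\rho\le1$, let
$$U(N,\rho)=\Big\{u\in(0,\rho]:\ u^2\ge\rho^2J(u)\Big(\frac{m_\rho}{NJ(u)}\Big)^{2\gamma}\Big\},$$
$$N_1(\rho)=\max\Big\{\frac{\sqrt{m_\rho}}{J(\rho)},\Big(\frac{m_\rho^\gamma}{J(\rho)}\Big)^{\frac2{2\gamma+1}}\Big\},\qquad N_2(\rho)=\inf\Big\{N:\int_{U(N,\rho)}\{NJ(u)\}^q\,u\,du\ge1\Big\}.$$
Set
$$n^*(F,r)=\sup_{r^{q/(2\beta)}\le\rho\le1}\min\{N_1(\rho),N_2(\rho)\}.$$

Informally, $N$ observations can resolve about $NJ(u)$ coordinates to accuracy $u$. The set $U(N,\rho)$ contains the accuracies that the leakage beyond those coordinates does not spoil. Dropping this restriction and the second entry of $N_1$ gives (2).

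### 3.2 Asymptotic Results

In both theorems the model is that of Section 2, $(F_n)$ is any sequence of distributions satisfying (5), and $r_n\in(0,1]$.

**Theorem 3.2.** *If $n/n^*(F_n,r_n)\to\infty$, then $R_n(F_n,r_n)\to0$. If $n/n^\circ(F_n,r_n)\to\infty$, then $R_n^\Gamma(F_n,r_n)\to0$ for every $\Gamma\in\mathcal G$. In both cases it suffices to reject when the score test or the search test rejects.*

**Theorem 3.3.** *If $n/n^*(F_n,r_n)\to0$, then $R_n(F_n,r_n)\to1$. If $n/n^\circ(F_n,r_n)\to0$, then $R_n^\Gamma(F_n,r_n)\to1$ for every $\Gamma\in\mathcal G$.*

The lower bound is the harder half, because the usual second moment of the likelihood ratio can explode when $F$ has fine structure. We build a prior with one block of coordinates for each dyadic accuracy. By induction, each block hides the structure of $F$ at the next accuracy. Blocks at accuracies in $U$ are paid for from the Sobolev ball. The others are supplied by the posterior uncertainty in the eigenfunctions, under a prior on $\Gamma$ that makes this uncertainty exactly Gaussian.

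## 4. EXAMPLES

### 4.1 Regular, multiplicative and discrete errors

As in Lei (2014), call $r_n^*$ the critical separation rate if the risk tends to $0$ when $r_n/r_n^*\to\infty$ and to $1$ when $r_n/r_n^*\to0$.

**Corollary 4.1.** *Let $F$ be fixed.*

*(a) The rate $n^{-2\beta/(4\beta+2\gamma+1)}$ is critical if and only if $F$ has finite Fisher information for location.*

*(b) If $J(u)\asymp u^\alpha$ on $(0,1]$, then the critical rate for unknown $\Gamma$ is*
$$r_n^*=\begin{cases}n^{-2\beta/(\alpha q+1)},&\alpha q\ge1,\\ n^{-\beta(2\gamma+1)/(\alpha q+2\gamma)},&\alpha q<1.\end{cases}$$
*For known $\Gamma$, the first expression applies in both cases.*

Part (b) covers gamma laws of shape $\alpha<2$, the uniform law ($\alpha=1$), and every law with an atom ($\alpha=0$). For the multiplicative model of Section 1 the rate is $n^{-2\beta/(2\beta+\gamma+1)}$.

### 4.2 Errors on a fine lattice

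Let $F_h$ put mass proportional to $e^{-x^2/2}$ on the points of $h\mathbb Z$, and let $h\to0$. This example separates Gaussian errors, known covariance and unknown covariance.

**Corollary 4.2.** *Let $\beta>\gamma/2$ and $r=h^{2\beta/q}$. Then*
$$n^*(N(0,1),r)\asymp h^{-2-1/q},\qquad n^\circ(F_h,r)\asymp h^{-2/q},\qquad n^*(F_h,r)\asymp h^{-\frac{2q+1}{(2\gamma+1)q-\gamma}}.$$

For $\gamma=2$ and $\beta=4$, these are $h^{-2.1}$, $h^{-0.2}$ and $h^{-0.4375}$. In the last case the supremum in Definition 3.1 is reached at a signal polynomially stronger than the weakest one allowed.

### 4.3 The role of knowing the error law

Theorem 3.2 lets the test depend on $F$. In this generality that cannot be avoided.

**Proposition 4.3.** *Let $\gamma>3$, $\beta\ge\gamma/2$ and $r_n=n^{-2\beta/q}$. There are families $\mathcal F_n$ of laws with variance at most $2$ and $\sup_{F\in\mathcal F_n}n^*(F,r_n)=o(n)$, for which no sequence of tests satisfies*
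$$\alpha_n(\psi_n)+\sup_{F\in\mathcal F_n}\lambda_n(\psi_n;F,r_n)\to0.$$

## 5. DISCUSSION

For Gaussian curves, the single function $J$ determines the order of the sample size needed for global testing. It also determines when estimating the principal components is costly.

Several questions remain. The proofs use Gaussianity of the curves throughout, and we do not treat adaptation to $\beta$ and $\gamma$. The class $\mathcal G$ has no gap condition, so we do not claim that the extra cost of unknown covariance persists under one. Finally, the search test takes exponential time. The results of Bruna et al. (2021) suggest that this may be necessary for some $F$, but we have not proved it.

## APPENDIX A. TECHNICAL PROOFS

### A.1 Three Lemmas on the Information Curve

Let $H_k$ be the orthonormal Hermite polynomials, and put
$$\Phi_u(t)=\sum_{k\ge1}t^k\,\mathbb E\big\{\mathbb E[H_k(Z)\mid uZ+\varepsilon]^2\big\}.$$
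The first coefficient is $J(u)$. These coefficients also appear in Damian, Pillaud-Vivien, Lee & Bruna (2024).

**Lemma A.1.** *For $|t|\le31/32$, we have $|\Phi_u(t)-J(u)t|\lesssim t^2J(u/8)$.*

*Proof.* Rescale to $u=1$ and let $\tau^2=63/64$. The $k$th coefficient is $\frac1{k!}\int(f_1^{(k)})^2/f_1$. Since $f_1^{(k)}=f_{1/8}'*g_\tau^{(k-1)}$, Cauchy–Schwarz gives
$$\frac{(f_1^{(k)})^2}{f_1}\le\frac{(f_{1/8}')^2}{f_{1/8}}*\frac{(g_\tau^{(k-1)})^2}{g_\tau}.$$
The right side integrates to $64J(1/8)(k-1)!\,\tau^{-2(k-1)}$. Sum over $k\ge2$. □

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $F^x$ be $F$ shifted by $x$.

**Lemma A.2.** *For every $F$, we have $J(u)\le C\sup_{|x|\le u}d_H^2(F,F^x)$ with $C$ universal.*

*Proof.* Take $u=1$ and $G=g_{1/\sqrt2}$. Then $f_1'=\int G'(x)\,G*(F^x-F)\,dx$. Cauchy–Schwarz and the bound $G(v-x)\lesssim e^{x^2}g_1(v)$ give
$$\{G*(F^x-F)\}^2\lesssim e^{x^2}f_1\cdot G*(\sqrt{dF^x}-\sqrt{dF})^2.$$
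By Minkowski's inequality, $\sqrt{J(1)}\lesssim\int|x|e^{-x^2/2}d_H(F,F^x)\,dx$. Finally, $d_H(F,F^x)\le(1+|x|)\sup_{|y|\le1}d_H(F,F^y)$. □

**Lemma A.3.** *We have $|M_\varrho|\lesssim\log n$. Suppose that $\varrho\le\rho\le\varrho(1+n^{-4})$, $J(\rho)\ge1/n$ and $Y\sim f_\rho$. Then, for some $\tilde J\ge J(\rho)-O(n^{-3})$ and every fixed integer $K\ge1$,*
$$\mathbb EM_\varrho(Y)=\tilde J/2+O(n^{-3}),\qquad \mathbb EM_\varrho(Y)^2\le C_K\tilde Jn^{1/K}.$$

*Proof.* Take $\varrho=1$. Put $e_j=\tilde f^{(j)}/\tilde f$, $x_j^2=\int e_j^2\tilde f$ and $\tilde J=x_1^2$.

The logistic component of $k$ dominates the Gaussian one and its derivatives beyond $C\sqrt{\log n}$. Hence $|k^{(j)}|\le C_j(\log n)^{j/2}k$, and so $|e_j|\le C_j(\log n)^{j/2}$. Also $x_j^2\le\int(k^{(j)})^2/k\le C_j$. We have $M_1=e_1^2/2-e_2$, so $\int M_1\tilde f=\tilde J/2$.

Let $B=\|e_1\|_\infty$. Integration by parts gives
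$$x_j^2=-\int e_{j-1}(e_{j+1}-e_je_1)\tilde f\le x_{j-1}(x_{j+1}+Bx_j).$$
Thus $x_{j+1}/x_j\ge x_j/x_{j-1}-B$, and $x_{K+1}\ge x_1(x_2/x_1-KB)_+^K$. It follows that $\int M_1^2\tilde f\le C_K(\tilde J\log n+\tilde J^{1-1/K})$.

Next, $\|\tilde f-f_\rho\|_1+\|\tilde f'-\rho f_\rho'\|_1\lesssim n^{-4}$. This transfers both moments to $f_\rho$ with error $O(n^{-3})$. Finally, let $a$ be $\mathbb E[Z\mid Y]$ clipped at $\pm\log n$. Then
$$\tilde J\ge\int(-2a\tilde f'-a^2\tilde f)\ge J(\rho)-\mathbb E(|Z|-\log n)_+^2-O(n^{-3}).\qquad\square$$

### A.2 Proof of Lemma 2.1

Let $P_d$ project onto $\phi_1,\dots,\phi_d$. We use Gordon's bounds for the extreme singular values of Gaussian matrices, with Gaussian concentration (Davidson & Szarek (2001)). They give an event $\mathcal E$ of the stated probability on which $\|v\|_\Gamma\le4\|v\|_{\widehat\Gamma}$ on the range of $P_{\lfloor n/4\rfloor}$, and
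$$\|\widehat\Gamma^{1/2}(I-P_{d-1})\|\le2\sqrt{\kappa_d}+\Big(\frac1n\sum_{j\ge d}\kappa_j\Big)^{1/2}\lesssim d^{-\gamma/2},\qquad d\le n/4.$$
The min-max principle gives $\widehat\kappa_d\asymp d^{-\gamma}$. Splitting $v$ by $P_{d-1}$ gives $\|v\|_\Gamma\le4\|v\|_{\widehat\Gamma}+Cd^{-\gamma/2}\|v\|$.

For the last claim let $d'=\lfloor d/C\rfloor$, with $C$ so large that $\widehat\kappa_d\le\kappa_{d'}/2$ on $\mathcal E$ whenever $d'\ge1$. Put $\theta'=P_{d'}\theta$. Then $d^{-\gamma}\|\theta-\theta'\|^2\lesssim T_1(d)$, which settles the case $d'=0$.

Let $\Delta=\widehat\Gamma-\Gamma$. Iterating the identity $Q_d\theta'=\widehat\Gamma Q_d\Gamma^{-1}\theta'-Q_d\Delta\Gamma^{-1}\theta'$ gives
$$Q_d\theta'=-\sum_{k\ge0}(\widehat\Gamma Q_d)^kQ_d\Delta\Gamma^{-k-1}\theta'.$$
Put $\Gamma_d=\Gamma+d^{-\gamma}I$. On $\mathcal E$ we have $\|Q_d\Gamma_d^{1/2}\|^2\lesssim d^{-\gamma}$. For fixed $w$,
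$$\mathbb E\|\Gamma_d^{-1/2}\Delta w\|^2\le\frac3n\|w\|_\Gamma^2\,\mathrm{tr}(\Gamma\Gamma_d^{-1})\lesssim\frac dn\|w\|_\Gamma^2.$$
Also $\|\Gamma^{-k-1}\theta'\|_\Gamma^2\le\kappa_{d'}^{-2k}\sum_{j\le d}\theta_j^2/\kappa_j$. Summing the geometric series in $L_2$ yields
$$d^{-\gamma}\,\mathbb E[\|Q_d\theta'\|^21_{\mathcal E}]\lesssim\frac{d^{1-2\gamma}}n\sum_{j\le d}j^\gamma\theta_j^2.$$
If $\gamma>2\beta$, the right side is at most $T_1(d)$. Otherwise, splitting at $m_\rho$ gives $\sum_jj^\gamma\theta_j^2\lesssim m_\rho^{2\gamma}\rho^2$, and the right side is $O(T_2(d))$. □

### A.3 Proof of Consistency (Theorem 3.2)

By (4), for fixed $c<1$ and all $\rho'\in[c\rho,\rho]$,

$$N_1(\rho')\lesssim N_1(\rho),\qquad N_2(\rho')\lesssim N_2(\rho). \tag{A.1}$$

For $N_2$, note that $u\in U(N,\rho)$ implies $u\rho'/\rho\in U(CN,\rho')$, and change variables. The same bounds hold for the two terms of (2).

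By (3) and (A.1), we can choose $A_n\to\infty$ so that every alternative has $n>A_nN_1(\rho)$ or $n>A_nN_2(\rho)$. The score test handles the first case and the search test the second. All bounds below are uniform. For known $\Gamma$, the same proof applies with $T_2=0$, $U=(0,\rho]$ and the changes given in Section 2.3.

*Level of the score test.* On $\mathcal E$, the operator $W^{1/2}\Gamma W^{1/2}$ has eigenvalues $\mu_j\lesssim\kappa_j/(\kappa_j+d^{-\gamma})$. Hence $\mu_1\lesssim1$ and $\sum\mu_j^2\lesssim d$. Under the null, condition on the first half and on all responses. Both terms of the statistic then have mean $\sum\mu_j$ and variance $O(d)$. Chebyshev's inequality shows that the level tends to zero.

*Power of the score test.* Suppose $n>A_nN_1(\rho)$. Then $nJ(\rho)\ge A_nv_n(m_\rho)$. In particular $\rho\ge n^{-q}$ and
$$nJ(\rho)\ge\max(\rho^{-1/q},c_0n\rho^2)\gtrsim n^{1/(2q+1)}.$$
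Apply Lemma A.3 with $K\ge4q+2$ to the grid point just below $\rho$. With probability tending to one, it has $\widehat M_\varrho\ge J(\rho)/3$. The selected $\varrho$ therefore exists and satisfies $\varrho\le\rho$.

The empirical Bernstein inequality (Maurer & Pontil (2009)) says that, for bounded $M$ and with probability at least $1-2e^{-x}$,
$$\mathbb EM\ge\mathbb P_nM-C\big(\sqrt{x\,\mathbb P_nM^2/n}+x\|M\|_\infty/n\big).$$
Hence $\mathbb EM_\varrho\ge\widehat M_\varrho$ on the whole grid, with probability tending to one.

Condition on the first half. Write $z=\langle X,\theta\rangle/\rho$ and $a=a_\varrho(Y)$. Stein's identity gives $\mathbb Eza=\rho\,\mathbb Ea'>0$, so
$$e:=\frac{(\mathbb Eza)^2}{\mathbb Ea^2}\ge\frac{(\varrho\,\mathbb Ea')^2}{\mathbb Ea^2}\ge2\mathbb EM_\varrho\ge2\widehat M_\varrho.$$
Truncate $z$ at $\log n$ and use $ne\ge\log^3n$. Chebyshev's inequality gives $\sum a_iz_i\ge n\mathbb Eza/2$, and Markov's inequality gives $\sum a_i^2\le A_n^{1/4}n\mathbb Ea^2$, both with probability tending to one. Thus $\zeta=\sum a_iz_i/(\sum a_i^2)^{1/2}$ satisfies $\zeta^2\gtrsim A_n^{3/4}v_n(m_\varrho)$.

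Put $x=\Gamma\theta/\rho$. Gaussian regression gives
$$\frac{\sum a_iX_i}{(\sum a_i^2)^{1/2}}=\zeta x+X^\perp,$$
where $X^\perp\sim N(0,\Gamma-x\otimes x)$ is independent of $\zeta$. Let $\nu=\|x\|_W^2$. Then $\nu\le\mu_1$ and $\mathbb E\langle x,WX^\perp\rangle^2\le\mu_1\nu$. Expanding the square shows that the statistic is at least $\zeta^2\nu/2-O_P(\sqrt d)$.

With probability tending to one, $\|\theta\|^2_{\widehat\Gamma}\le2\rho^2$. Cauchy–Schwarz, (3) and $m_\rho\le m_\varrho$ then give
$$\nu\ge\frac{\langle x,\theta\rangle^2}{\|\theta\|_{\widehat\Gamma}^2+d^{-\gamma}\|\theta\|^2}\gtrsim\Big(\frac d{m_\varrho}\Big)^\gamma\asymp\frac{\sqrt d}{v_n(m_\varrho)}.$$
Hence $\zeta^2\nu\gtrsim A_n^{3/4}\sqrt d$, and the test rejects.

*Level of the search test.* Each factor in the numerator of (6) is a density in $w_i$, for every value of $Y_i'$. Under the null the $w_i$ are centered Gaussian and independent of the responses. Therefore $\mathbb EE\le1$, whatever the error law. A union bound shows that the level is at most
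$$\sum_un^C\exp\{(Cc_3-c_5)nJ(u)\}\to0.$$

*Power of the search test.* Suppose $n>A_nN_2(\rho)$ and put $U=U(n/A_n,\rho)$. Then $\int_U(nJ)^qu\,du\ge A_n^q$. We discard two parts of $U$.

The points with $u\le2n^{-q}$ or $nJ(u)\le4\log^2n$ contribute $o(1)$, because $c_0u^2\le J(u)\le1$. The remaining points with $u^2<A_nT_1(nJ(u))$ contribute at most
$$A_n\sum_{d\text{ dyadic}}(2d)^qT_1(d)\lesssim A_n\sum_jj^{2\beta}\theta_j^2\lesssim A_n,$$
since $T_1$ is decreasing and $p>2\beta$.

As $q>1$, some $u\in U$ survives. It satisfies $(T_1+T_2)(nJ(u))\le2u^2/A_n$, where the bound on $T_2$ comes from the definition of $U$. Round $u$ down to a dyadic value. By (4), this value is used by the test and $(T_1+T_2)(D)=o(u^2)$.

For $d\le D$ we have $(T_1+T_2)(d)\le(D/d)^{p+2\gamma}(T_1+T_2)(D)$. Lemma 2.1 and Markov's inequality show that, with probability tending to one,
$$T(d)\le o(u^2)(D/d)^{p+2\gamma+1}\quad\text{for all dyadic }d\le D.$$
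On $\mathcal E$ we have $\|Q_d\theta\|_{\widehat\Gamma}^2+\|Q_d\theta\|_\Gamma^2\lesssim T(d)$, and $\|\cdot\|_\Gamma\lesssim\|\cdot\|_{\widehat\Gamma}$ on the range of $I-Q_D$. For small $c_4$, some $v\in\mathcal V_u$ therefore has $\|\theta-v\|_\Gamma\le u/2$.

For this $v$, regress $\langle X,\theta\rangle$ on $w\sim N(0,\sigma^2)$. This gives $Y'=sw/\sigma+\varepsilon'$, with $\varepsilon'\sim f_\delta$ independent of $w$. Since $u\le\rho$,
$$\sigma\in[u/2,2],\qquad s^2\in[3u^2/4,1],\qquad\delta^2\in[u^2/4,u^2/2].$$
Let $H$ be the Hellinger distance between the law of $(w,Y')$ and the product of its marginals. Then $H^2=\mathbb E\,d_H^2(f_\delta^{sZ},f_{\sqrt{s^2+\delta^2}})$.

Let $V$ be uniform on $[-s,s]$ and let $|x|\le s$. The densities of $V$ and $V+x$ are bounded by a constant times that of $sZ$. The triangle inequality thus gives
$$d_H^2(f_\delta,f_\delta^x)=\mathbb E\,d_H^2(f_\delta^V,f_\delta^{V+x})\lesssim H^2.$$
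Lemma A.2, applied to $f_\delta$ at scale $\sqrt{u^2-\delta^2}\le s$, now gives $H^2\gtrsim J(u)$.

Rounding $(\sigma,s,\delta)$ to the grid moves the law of one pair by $O(n^{-2})$ in Hellinger distance. We may therefore compute under the rounded law. There $\log E$ equals the log likelihood ratio against independence, minus $O_P(1)$. By Markov's inequality, this log likelihood ratio falls below $2c_5nJ(u)$ with probability at most $\exp\{c_5nJ(u)-nH^2/3\}$. This tends to zero for small $c_5$. □

### A.4 Proof of the Lower Bound (Theorem 3.3)

By (5), $N_1(\rho)\lesssim\rho^{-2-1/q}$, so the hypothesis forces $r_n\to0$. By (A.1), for any fixed $C$ we can choose $\rho\ge Cr_n^{q/(2\beta)}$ such that $n$ is of smaller order than both terms of the relevant minimum. Write $m=m_\rho$.

It suffices to construct a prior on smooth slopes with $\|\theta\|^2\gtrsim\rho^2m^\gamma$ whose mixture is close in total variation to a mixture of nulls. Passing to subsequences, there are two cases:

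- **Case I:** $\Gamma$ is known, or $m=O(n)$.
- **Case II:** $\Gamma$ is unknown and $m/n\to\infty$.

#### Two lemmas for Case I

In Case I we have $nJ(\rho)=o(\sqrt m)$. Together with $J(\rho)\ge c_0m^{-q}$, this gives $m\ge n^c$ for some $c>0$.

Let $b=\rho n^{-3q}$. We work with errors of law $F*g_b$, which Step 3 below justifies. In Case I, $f_u$ and $\Phi_u$ refer to this smoothed law, while $J$ still refers to $F$. Lemma A.1 and (4) give

$$\Phi_u(t)\le J(u)|t|+Ct^2J(u/8)\lesssim J(u/8),\qquad|t|\le31/32. \tag{A.2}$$

Hermite expansion gives two identities. First, let $\xi$ be a standard Gaussian vector and $Y=\langle\xi,v\rangle+\varepsilon$ with $|v|=\tau$. The likelihood ratios against independence for $v$ and $v'$ have inner product $1+\Phi_\tau(\langle v,v'\rangle/\tau^2)$.

Second, the $\chi^2$ divergence of $(Z',\,sZ'+\sqrt{\tau^2-s^2}Z+\varepsilon)$ from the product of its marginals is $\Phi_\tau(s^2/\tau^2)$. Data processing gives $\Phi_\tau(1)\le\tau^2/b^2$.

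Let $\mathcal D(\tau)=I(Z;\tau Z+\varepsilon)$, where $I$ denotes mutual information. Then $\mathcal D(\tau)\le\log(1+\tau^2/b^2)$. By the chain rule, $\mathcal D$ is increasing and

$$\mathcal D(\rho)-\mathcal D(\rho/2)\le\Phi_\rho(3/4)\lesssim J(\rho/8). \tag{A.3}$$

The first lemma is a truncated second moment bound, in the tradition of Ingster & Suslina (2003).

**Lemma A.4.** *Let $\mathbf Y=s\,\Xi\omega+S+\boldsymbol\varepsilon$. Here $\Xi$ is an $n\times d$ standard Gaussian matrix, $\omega$ is uniform on the unit sphere, and $S\sim N(0,(\tau^2-s^2)I_n)$. Let $G$ be side information such that $(G,S)$, $\Xi$, $\omega$ and $\boldsymbol\varepsilon$ are independent.*

*Let $\mathbb Q$ be the product of the laws of $(\Xi,G)$ and $\mathbf Y$. Let $\ell^\omega$ be the density with respect to $\mathbb Q$ of $(\Xi,G,\mathbf Y)$ given $\omega$. Then:*

*(a) $\mathbb E_{\mathbb Q}\ell^\omega\ell^{\omega'}=\Psi_G(\langle\omega,\omega'\rangle)$, where $\Psi_G$ is a power series with nonnegative coefficients. These coefficients do not decrease when $G$ is enlarged.*

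*(b) For $\tilde\ell=\mathbb E_\omega[\ell^\omega1\{\ell^\omega\le M\}]$ and $t=\langle\omega,\omega'\rangle$ with $\omega'$ an independent copy,*
$$\mathbb E_{\mathbb Q}\tilde\ell=\mathbb P(\ell^\omega\le M),\qquad\mathbb E_{\mathbb Q}\tilde\ell^2\le\mathbb E\big[\Psi_G(|t|)1\{|t|\le\tfrac12\}\big]+2Me^{-d/8}.$$

*Proof.* Expand $\ell^\omega=\sum_\alpha H_\alpha(\Xi\omega)c_\alpha(G,\mathbf Y)$ in multivariate Hermite polynomials. Then $\Psi_G(t)=\sum_\alpha t^{|\alpha|}\mathbb E_{\mathbb Q}c_\alpha^2$. Reducing $G$ replaces each $c_\alpha$ by a conditional expectation, which proves (a). For (b), pairs with $|t|>1/2$ have probability at most $2e^{-d/8}$, and each contributes at most $M$. □

Put $\delta_k=2^{-k}\rho$, and let $K=O(\log n)$ be the first index with $\delta_K\le b/n$. For a large constant $C_1$, put
$$y_k=C_1nJ(\delta_k/8)+\sqrt m,\qquad e_k=8(y_k+y_{k+1}).$$
The second lemma says that a sum of low-dimensional blocks carries almost as much information through the errors as Gaussian noise of full dimension.

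**Lemma A.5.** *For $1\le k\le K$, let $\Xi_k$ be an $n\times d_k$ standard Gaussian matrix with $d_k\ge e_k$. Let $v_k$ be either uniform on the sphere of radius $\delta_k$ or distributed as $N(0,2\delta_k^2I/d_k)$. Suppose all these are independent, and let $V=\sum_k\Xi_kv_k$. Then*
$$I(V;V+\boldsymbol\varepsilon\mid\Xi_1,\dots,\Xi_K)\ge n\mathcal D(\rho/2)-y_1-o(1).$$

*Proof.* Conditioning on the radii $s_k=|v_k|$ can only reduce the left side. All $s_k$ lie in $[\delta_k,2\delta_k]$, except with probability $O(Ke^{-c\sqrt m})$. Since $n\mathcal D(\rho/2)=O(n\log n)$, we may fix such radii.

Let $\tau_k^2=\sum_{l\ge k}s_l^2$ and $\mathbf Y_k=\sum_{l\ge k}\Xi_lv_l+\boldsymbol\varepsilon$. Let $\ell_k$ be the likelihood ratio of $((\Xi_l)_{l\ge k},\mathbf Y_k)$ against independence. The conditional information equals $n\mathcal D(\tau_1)-\mathbb E\log\ell_1$, and $\tau_1\ge\rho/2$. It remains to bound $\mathbb E\log\ell_1$.

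Put $\eta_k=\mathbb P(\ell_k>e^{y_k})$. Data processing gives $\mathbb E\ell_k\le(1+\tau_k^2/b^2)^n$. In particular, $\eta_K\le2e^{-y_K}$.

For $k<K$, apply Lemma A.4 to block $k$ with $G=(\Xi_l)_{l>k}$. We have
$$\ell^\omega=\ell_{k+1}\prod_i\frac{f_{\tau_{k+1}}(Y_{k+1,i})}{f_{\tau_k}(Y_{k,i})},\qquad\frac3{16}\le\frac{s_k^2}{\tau_k^2}\le\frac{61}{64}.$$
By (A.2), the product has mean $\{1+\Phi_{\tau_k}(s_k^2/\tau_k^2)\}^n\le e^{y_k/2}$. For $M=e^{y_k+y_{k+1}}$, it follows that
$$\mathbb P(\ell^\omega>M)\le\eta_{k+1}+e^{-y_k/2}.$$
Enlarging $G$ to include $S$ gives
$$\Psi_G(1/2)\le\{1+\Phi_{\tau_k}(1-s_k^2/(2\tau_k^2))\}^n\le e^{y_k/2}.$$
As $d_k\ge e_k$, we obtain $\mathbb E_{\mathbb Q}\tilde\ell^2\le3e^{y_k/2}$. Since $\mathbb Q(\ell_k>e^{y_k})\le e^{-y_k}$, Cauchy–Schwarz yields
$$\eta_k\le\mathbb E_{\mathbb Q}(\ell_k-\tilde\ell)+\mathbb E_{\mathbb Q}\big[\tilde\ell\,1\{\ell_k>e^{y_k}\}\big]\le\eta_{k+1}+3e^{-y_k/4}.$$

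Thus $\eta_1\le3Ke^{-\sqrt m/4}$. The bound on $\mathbb E\ell_1$ gives $\mathbb E(\log_+\ell_1)^2=O(n^2\log^2n)$. Therefore $\mathbb E\log\ell_1\le y_1+o(1)$. □

#### Case I

*Step 1: dimensions.* Choose $A_n\to\infty$ with $A_nn<N_2(\rho)$, and let $U=U(A_nn,\rho)$. For known $\Gamma$, let $U=(0,\rho]$. In either case $\int_U(nJ)^qu\,du=o(1)$.

Put $U_k=[\delta_k/32,\delta_k/16]$ and $j_k=J(\delta_k/16)$. By (4), $J\ge j_k/4$ on $U_k$ and $e_k\asymp nj_k+\sqrt m$. Hence

$$\sum_{k:\,U_k\subset U}\delta_k^2(nj_k)^q=o(1). \tag{A.4}$$

If $U_k\not\subset U$, the definition of $U$ gives, uniformly in $k$,

$$nj_k=o(\bar d_k),\qquad\text{where }\ \bar d_k=(4^km^{2\gamma}/n)^{1/(2\gamma-1)}. \tag{A.5}$$

This occurs only for unknown $\Gamma$, where $\bar d_1=O(m)$. Either way $nj_1=o(m)$, and so

$$y_1+nJ(\rho/8)=o(m). \tag{A.6}$$

Let $d_0=\lfloor c_*m\rfloor$ for a small constant $c_*$. Call level $k$ *paid* if $U_k\subset U$ or $e_k\le d_0$, and then set $d_k=\max(d_0,\lceil e_k\rceil)$. Call the other levels *free*. By (A.5), a free level has $d_0<e_k=o(\bar d_k)$. For known $\Gamma$ all levels are paid.

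*Step 2: the prior.* For unknown $\Gamma$, start from a fixed basis with $\kappa_j=c_2j^{-\gamma}$. Let $x_0$ be the coordinates of $X$ with odd indices in $(2d_0,4d_0]$, and let $x_1$ be those with odd indices in $(4d_0,8d_0+\bar d_K]$. Let $\Lambda_0,\Lambda_1$ be the corresponding diagonal matrices of eigenvalues. With $\kappa=\kappa_{4d_0}$,
$$\Lambda_1\preceq\kappa I,\qquad\kappa I\preceq\Lambda_0\preceq C\kappa I,\qquad\mathrm{tr}\,\Lambda_1\lesssim d_0\kappa.$$

For a matrix $B$, define $\Gamma_B$ by requiring that
$$\Lambda_0^{-1/2}(x_0+B^Tx_1)\qquad\text{and}\qquad\Lambda_1^{-1/2}(x_1-Bx_0)$$
be independent standard Gaussian vectors. The other coordinates are unchanged. For known $\Gamma$, use its own eigensystem and $B=0$.

The map $T_B(x_0,x_1)=(x_0+B^Tx_1,\,x_1-Bx_0)$ is the identity plus a skew-symmetric map. Its singular values lie in $[1,(1+\|B\|^2)^{1/2}]$. So the $j$th eigenvalue of $\Gamma_B$ lies in $[\kappa_j/(1+\|B\|^2),\kappa_j]$, and $\Gamma_B\in\mathcal G$ whenever $\|B\|\le\eta:=\min\{1,\sqrt{c_2/c_1-1}\}$.

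The subspaces $\{(a,Ba)\}$ and $\{(-B^Ta',a')\}$ are orthogonal complements with uncorrelated scores. The first is therefore invariant under $\Gamma_B$. Its eigenvalues are at least $\kappa/2$ when $\|B\|\le\eta$.

For a large constant $C_2$, give $B$ the prior
$$\pi(B)\propto(\det T_B)^{-n}\exp\{-C_2n\kappa\|\Lambda_1^{-1/2}B\|_F^2\}.$$
The second derivative of $\log\det T_B$ in a direction $H$ is at most $2\|H\|_F^2$ in absolute value. Hence $\pi$ is an even log-concave function times the density of
$$B'=(C_2n\kappa)^{-1/2}\Lambda_1^{1/2}\Xi',$$
where $\Xi'$ is a standard Gaussian matrix.

Hargé (2004) proved that such a tilt of a centered Gaussian law does not increase the mean of any convex function. We have $\mathbb E\|B'\|\lesssim\sqrt{d_0/(C_2n)}\le\eta/4$ for large $C_2$. Applying Hargé's inequality to $(\|B\|-\eta/2)_+$, together with Gaussian concentration, gives $\pi(\|B\|>\eta)\le Ce^{-cn}$.

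The slope is a sum of block terms. On each block, its coefficient vector with respect to the standardized scores is uniform on a sphere, independently of everything else.

| Block | Dimension | Radius |
|---|---|---|
| $0$ | $d_0$ | $\rho/\sqrt3$ |
| $*$ | $d_0$ | $s_*$ |
| paid level $k$ | $d_k$ | $\delta_k$ |
| smoothing | $n^4$ | $b$ |

Here $s_*^2=2\rho^2/3-\sum_{\rm paid}\delta_k^2\ge\rho^2/3$. Block $0$ contributes the slope $(\rho/\sqrt3)(a,Ba)$, where $a=\Lambda_0^{-1/2}\omega_0$ and $\omega_0$ is a uniform unit vector. The other blocks occupy consecutive even indices above $2d_0$, in the order listed.

Block $*$ ensures that $\|\theta\|^2\gtrsim\rho^2m^\gamma$. Since the $\delta_k$ are geometric, Young's inequality and (A.4) give, for $\|B\|\le\eta$,
$$\|\Gamma_B^{-\beta/\gamma}\theta\|^2\lesssim\rho^2d_0^q+\sum_{\rm paid}\delta_k^2d_k^q+b^2\{n^4+K(n+m)\}^q\lesssim c_*^q+o(1).$$
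For small $c_*$, the prior therefore lies in the alternative with probability tending to one.

*Step 3: the smoothing block.* This block adds $b\,\Xi\omega$ to the responses, where $\Xi$ has $d=n^4$ columns. Any $n$ coordinates of $\sqrt d\,\omega$ are within $O(n/d)$ of $N(0,I_n)$ in total variation (Diaconis & Freedman (1987)). Also $\|\Xi\Xi^T/d-I\|_F=O_P(1/n)$. Given $\Xi$, the added vector is thus close to $N(0,b^2I_n)$.

At a cost of $o(1)$ in total variation, we delete this block and use errors $F*g_b$. The remaining signal vector $\mathbf s$ is $N(0,\rho^2I_n)$. Let $\mathbb Q$ be the product of the marginal laws of $\mathbf X$ and $\mathbf Y$. It is a mixture over $B$ of null laws with error density $f_\rho$.

*Step 4: the information left when block $*$ is known.* Fix the direction $\omega_*$ of block $*$. We claim that

$$I(\mathbf X;\mathbf Y)=o(m). \tag{A.7}$$

Let $\mathbf X_0,\mathbf X_1$ be the data matrices of $x_0,x_1$. The determinant in $\pi$ cancels the one in the likelihood. The posterior of $B$ given $\mathbf X$ is therefore Gaussian, with precision form
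$$\|\mathbf X_1B\Lambda_0^{-1/2}\|_F^2+\|\Lambda_1^{-1/2}B\mathbf X_0^T\|_F^2+2C_2n\kappa\|\Lambda_1^{-1/2}B\|_F^2.$$
Since $d_0=O(n)$, we have $\|(\mathbf X_0,\mathbf X_1)\|^2\lesssim n\kappa$, except with probability $Ce^{-cn}$. On that event the form is at most $Cn\kappa\|\Lambda_1^{-1/2}B\|_F^2$. Given $(\mathbf X,\omega_0)$, the signal $(\rho/\sqrt3)(\mathbf X_0+\mathbf X_1B)a$ of block $0$ is then Gaussian with covariance
$$\Sigma\succeq\frac{c\rho^2}{n\kappa^2}\,\mathbf X_1\Lambda_1\mathbf X_1^T.$$

Given $B$ with $\|B\|\le1$, we have $\mathrm{Cov}(x_1)\succeq(\Lambda_1^{-1}+B\Lambda_0^{-1}B^T)^{-1}\succeq\Lambda_1/2$. Diagonalize the covariance of $\Lambda_1^{1/2}x_1$ and compare ordered eigenvalues. Outside an event of probability $Ce^{-cn}$, this gives
$$\Sigma\succeq c\sum_j\frac{\rho^2}n\Big(\frac mj\Big)^{2\gamma}\xi_j\xi_j^T.$$
Here $j$ runs over the indices of $x_1$. The $\xi_j$ are independent $N(0,I_n)$ vectors, independent of the even coordinates.

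Assign to each free level $k$ the odd indices in $(c'\bar d_{k-1},c'\bar d_k]$. These sets are disjoint. By Step 1 they lie among the indices of $x_1$, and their sizes $d_k\asymp c'\bar d_k$ exceed $e_k$. On the $k$th set, the weights in the last display are at least $c(c')^{-2\gamma}\delta_k^2/\bar d_k$. This exceeds $2\delta_k^2/d_k$ for small $c'$. Hence
$$\Sigma\succeq\sum_{\rm free}\frac{2\delta_k^2}{d_k}\,\Xi_k\Xi_k^T,$$
where $\Xi_k$ collects the assigned vectors $\xi_j$.

Given $(\mathbf X,\omega_0)$, the vector $\mathbf s$ is a constant, plus the paid blocks, plus an independent $N(0,\Sigma)$ vector. Its mutual information with $\mathbf s+\boldsymbol\varepsilon$ is nondecreasing in $\Sigma$, because adding an independent term to the input cannot reduce it.

We may thus replace $\Sigma$ by its lower bound and apply Lemma A.5. The exceptional event costs $o(1)$. Indeed, for fixed matrices the information in that lemma is at most $\mathbb E[|V|^2\mid\Xi]/(2b^2)$, whose $L_2$ norm is polynomial in $n$. For known $\Gamma$, Lemma A.5 applies directly. In both cases,
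$$I(\mathbf X;\mathbf Y)\le I(\mathbf s;\mathbf Y)-I(\mathbf s;\mathbf Y\mid\mathbf X,\omega_0)\le n\mathcal D(\rho)-n\mathcal D(\rho/2)+y_1+o(1).$$
Now (A.3) and (A.6) prove (A.7).

*Step 5: conclusion.* Apply Lemma A.4 to block $*$, with $G$ the other coordinates of the curves and $M=e^{d_0/16}$. We have $\mathbb E\log_+\ell^\omega\le I(\mathbf X;\mathbf Y)+1$. So (A.7) and Markov's inequality give $\mathbb E_{\mathbb Q}\tilde\ell\to1$.

For the second moment, enlarge $G$ to include $B$. All standardized scores are then known. Let $t_*,t_0,t_k$ be the inner products of two independent directions in each block, and let $w_*,w_0,w_k$ be the blocks' shares of $\rho^2$. Put
$$t=w_*|t_*|+w_0t_0+\sum_{\rm paid}w_kt_k.$$
If $|t_*|\le1/2$, then $|t|\le5/6$. Lemma A.4, the first Hermite identity and (A.2) give
$$\mathbb E_{\mathbb Q}\tilde\ell^2\le\mathbb E\exp\{nJ(\rho)|t|+CnJ(\rho/8)t^2\}+2e^{-d_0/16}.$$

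Every block has dimension at least $d_0$, so $\mathbb Ee^{d_0t^2/8}\le C$ by convexity. Moreover, $nJ(\rho)=o(\sqrt{d_0})$ and $nJ(\rho/8)=o(d_0)$. The right side therefore tends to one. It follows that $\tilde\ell\to1$ in $L_2(\mathbb Q)$, and that the full likelihood ratio tends to one in $L_1(\mathbb Q)$. This proves Case I.

#### Case II

Here $nJ(\rho)=o(\sqrt n(m/n)^\gamma)$. Choose $d$ with $d/n\to\infty$ so slowly that
$$d=o(m)\qquad\text{and}\qquad nJ(\rho)(d/m)^\gamma=o(\sqrt d).$$
We hide the signal in a negative covariance spike, as in the Wishart model studied by Perry, Wein, Bandeira & Moitra (2018).

Start from the eigenvalues $\sqrt{c_1c_2}\,j^{-\gamma}$. Make $d$ consecutive ones, beginning at index $\lceil Cd\rceil$, equal to their first value $\kappa$. For large $C$ this defines $\Gamma_0\in\mathcal G$, with room to spare in the eigenvalue bounds.

Let $\omega$ be a uniform unit vector in this eigenspace, and let $\kappa'$ be the eigenvalue of index $\lfloor c_*m\rfloor$. Put
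$$\Gamma_\omega=\Gamma_0-(\kappa-\kappa')\,\omega\otimes\omega,\qquad\theta=\rho\,\omega/\sqrt{\kappa'}.$$
The other eigenvalues move by at most one index, so $\Gamma_\omega\in\mathcal G$. For small $c_*$ the slope is in the Sobolev ball, and $\|\theta\|^2\asymp\rho^2m^\gamma$.

Temporarily convolve $F$ with $g_b$, for any $b>0$. Compare the mixture with the null that has covariance $\Gamma_0$ and the same law of $Y$. Let $\chi=\kappa'/\kappa\asymp(d/m)^\gamma$. For one observation, the likelihood ratios at $\omega$ and $\omega'$ have inner product
$$1+\sum_{k\ge1}t^k\,\mathbb E\big\{\mathbb E[H_k(\sqrt\chi Z)\mid\rho Z+\varepsilon]^2\big\},\qquad t=\langle\omega,\omega'\rangle.$$

The first coefficient is at most $\chi J(\rho)$. Cramér's inequality $|H_k(x)|\le1.09e^{x^2/4}$ bounds the others by $2$. The inner product is therefore at most $e^{\chi J(\rho)|t|}(1-t^2)^{-4}$.

The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. The second moment of the mixture likelihood ratio is thus at most $(1+o(1))\,\mathbb Ee^{n\chi J(\rho)|t'|}$, where $t'$ is the corresponding inner product in dimension $d-8n$. This tends to one, uniformly in $b$. Let $b\to0$ and use the weak lower semicontinuity of total variation. □

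### A.5 Proofs for Section 4

*Proof of Corollary 4.1.* If $J(u)\asymp u^\alpha$, then $N_2(\rho)\gtrsim m_\rho/J(\rho)\ge N_1(\rho)$. Hence
$$n^*\asymp\max\big\{r^{-(\alpha q+1)/(2\beta)},\ r^{-(\alpha q+2\gamma)/(\beta(2\gamma+1))}\big\},$$
and $n^\circ$ is of the order of the first entry. This proves (b).

As $u\to0$, the ratio $J(u)/u^2$ increases to the Fisher information of $F$. If the limit is finite, apply (b) with $\alpha=2$. If it is infinite, then $N_1(\rho)=o(\rho^{-2-1/q})$, and consistent tests exist at some rate faster than the Gaussian one. This proves (a). □

For the listed examples, $d_H^2(F,F^x)\lesssim|x|^\alpha$, so Lemma A.2 gives $J(u)\lesssim u^\alpha$. Conversely, let $x_0$ be the endpoint or the atom, and put $p_u=u^{-\alpha}F(x_0+u\,\cdot)*g_1$. Then $p_u$ and $p_u'$ converge pointwise to a nonconstant function and its derivative. Fatou's lemma bounds $u^{-\alpha}J(u)=\int(p_u')^2/p_u$ away from zero.

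The next two proofs use one observation. Suppose that $F$ is discrete, and that mass at least $3/4$ lies on atoms at distance at least $h$ from all others. Let $u\le h/20$, and let $a(y)$ be $y$ minus its nearest atom, divided by $u$. Then $|a(Y)|\le|Z|$ always, and $a(Y)=Z$ when the atom is isolated and $|Z|<10$. Thus $J(u)\gtrsim1$. For $\beta\ge\gamma/2$ and $\rho\ge h$, it follows that

$$N_2(\rho)\lesssim\rho^{1/\gamma-2/q}h^{-1/\gamma}. \tag{A.8}$$

*Proof of Corollary 4.2.* The Gaussian case is the formula above with $\alpha=2$. For $F_h$, Poisson summation gives
$$f_u(y)\propto g_{\sqrt{1+u^2}}(y)\Big\{1+2\sum_{l\ge1}e^{-\frac{2\pi^2l^2u^2}{h^2(1+u^2)}}\cos\frac{2\pi ly}{h(1+u^2)}\Big\}.$$
Hence $u^2\lesssim J(u)\lesssim u^2+e^{-u^2/h^2}$ on $(0,1]$.

The observation above gives $n^\circ\lesssim h^{-2/q}$. Taking $\rho=h\log(1/h)$ in (2) gives the reverse bound.

For unknown $\Gamma$, the decreasing bound $N_1(\rho)\lesssim\rho^{-2-1/q}$ meets the increasing bound (A.8) at
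$$\rho_*=h^{q/((2\gamma+1)q-\gamma)}.$$
This proves the upper bound on $n^*$.

At $\rho_*$ the bound on $N_1$ is sharp. Take $N=c\rho_*^{-2-1/q}$ with $c$ small. No $u$ with $u^2\le e^{-u^2/h^2}$ belongs to $U(N,\rho_*)$, because there $J(u)^{1/(2\gamma)-1}u^{-1/\gamma}\gtrsim h^{-1/\gamma}$. The other $u$ contribute $O(N^q\rho_*^{2q+2})=o(1)$ to the integral defining $N_2$. Therefore $N_2(\rho_*)\ge N$. □

*Proof of Proposition 4.3.* Let $h=n^{-3}/10$. Let $\mathcal F_n$ contain the uniform laws on $n^3$ points that have variance at most $2$ and satisfy the isolation condition above. By (A.8), $n^*(F,r_n)\lesssim n^{3/\gamma}=o(n)$ on $\mathcal F_n$.

Now let $F$ be the empirical law of $n^3$ independent standard Gaussian variables. The expected fraction of non-isolated atoms is at most $0.08$. So $F\in\mathcal F_n$ with probability at least $0.6$, for large $n$.

A sample of $n$ errors from $F$ contains no repetition with probability $1-O(1/n)$. Averaged over $F$, its law is therefore within $O(1/n)$ of the Gaussian law. A test with the stated property would have vanishing level, and type II error at most $0.4+o(1)$ under Gaussian errors. Since $n^*(N(0,1),r_n)\asymp n^{2+1/q}$, this contradicts Theorem 3.3. □
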